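# On the Undecidability of Linear Convergence and D-stationarity for DCA-based Algorithms in Structured Nonsmooth DC Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the difference-of-convex algorithm (DCA) with active gradients for minimizing a convex function minus a finite maximum of smooth convex functions. We prove that it is undecidable whether this method converges linearly from almost every starting point. This holds for diagonal quadratic data on the unit ball of $\mathbb R^8$, with the number of pieces part of the input. If ties are broken by the smallest index, linear convergence from every starting point is undecidable as well. Under the hypotheses of Dong and Tao, which guarantee linear convergence, it remains undecidable whether almost every run ends at a d(irectional)-stationary point, and no algorithm can approximate the rate or the limit. For the $\varepsilon$-active-set method of Pang et al., we give one box-constrained quadratic instance on which it is undecidable whether a given starting point leads to a local minimizer. In contrast, for quadratic data on a polyhedron, the active-gradient iterates are eventually a finite sum of geometric sequences, which can be computed under the smallest-index rule.

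**Keywords** Difference-of-convex programming · Difference-of-convex algorithm · Linear convergence · Directional stationarity · Undecidability

**Mathematics Subject Classification** 90C26 · 90C30 · 03D35

## 1 Introduction

Many nonconvex models in statistics and learning minimize a difference of convex (DC) functions. The standard tool for them is the DC algorithm (DCA), which linearizes the subtracted function and solves a convex subproblem [1]. When that function is a finite maximum, DCA may converge to a point that still has a descent direction. Pang, Razaviyayn and Alvarado [2] therefore distinguished *weak d-stationary* from *d-stationary* points, and proposed a method, here called $\varepsilon$-DCA, that reaches the latter.

Dong and Tao [3] analyzed $\varepsilon$-DCA together with sDCA, the version of DCA that uses the gradient of an active piece. They proved linear convergence of both under an error bound, a separation condition and a regularity condition. These conditions are sufficient ones, and the conclusion is asymptotic. Three questions remain. Exactly which problems make DCA converge linearly? When is the weak d-stationary limit of a randomly initialized run in fact d-stationary? What is the rate, and when does it set in?

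The main purpose of this paper is to show that none of these questions has an algorithmic answer. We work with strongly convex diagonal quadratics on the unit ball of $\mathbb R^8$, with arbitrarily many pieces and in exact arithmetic. From any two-counter machine we construct an instance with the following behavior.

- If the machine halts, sDCA converges from almost every starting point to a strict local minimizer, at a linear rate as fast as we wish.
- If it does not halt, sDCA converges sublinearly from an open set of starting points to a point that is not d-stationary.

A second instance satisfies all the hypotheses of [3] and behaves in the same way, with an arbitrarily slow linear rate in place of the sublinear one. A third shows that linear convergence from *every* starting point is undecidable under smallest-index tie-breaking. For polynomial data, error bounds, Kurdyka–Łojasiewicz (KL) inequalities with a given rational exponent, and the usual regularity conditions are all decidable. Hence no combination of them can characterize these properties.

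Two further results locate the source of the difficulty. For $\varepsilon$-DCA, undecidability already occurs on one fixed quadratic problem over a box, with the starting point as input. For sDCA with quadratic data, the curvature of the ball is essential: over a polyhedron every sequence converges linearly and has a tail in closed form.

Section 2 fixes the setting and reviews earlier work, and Section 3 contains two lemmas. Section 4 proves the main theorem. Section 5 treats $\varepsilon$-DCA, Section 6 discusses the polyhedral case, and Section 7 concludes.

## 2 Setting, Terminology and Related Works

We consider
$$\min_{x\in X}\ F(x):=H(x)-G(x),\qquad G(x):=\max_{1\le i\le m}g_i(x), \tag{1}$$
and write $F_i:=H-g_i$. All our instances satisfy the following form of the blanket assumption of [3].

**Assumption 1** *The set $X\subseteq\mathbb R^n$ is closed and convex. The functions $H,g_i:\mathbb R^n\to\mathbb R$ are $\sigma$-strongly convex with $\sigma>0$, and each $\nabla g_i$ is $L$-Lipschitz. The sublevel sets of $F$ in $X$ are bounded.*

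Define
$$T^{(i)}(x):=\operatorname*{argmin}_{y\in X}\{H(y)-\langle\nabla g_i(x),y\rangle\},\qquad \mathcal M_\varepsilon(x):=\{i:g_i(x)\ge G(x)-\varepsilon\},$$
and let $\mathcal M(x):=\mathcal M_0(x)$. Each $T^{(i)}$ is continuous. Let $\Omega^{(i)}$ be its set of fixed points, and let $\mathcal D^{(i)}:=\{x\in X:i\in\mathcal M(x)\}$. A point $x$ is *weak d-stationary* if $x\in\Omega^{(i)}$ for some $i\in\mathcal M(x)$, and *d-stationary* if this holds for all $i\in\mathcal M(x)$. Local minimizers are d-stationary.

Both algorithms set $x^{k+1}=T^{(i_k)}(x^k)$.

- **Algorithm 1 (sDCA)** takes any $i_k\in\mathcal M(x^k)$. The *smallest-index rule* takes $i_k=\min\mathcal M(x^k)$.
- **Algorithm 2 ($\varepsilon$-DCA)** takes an $i_k\in\mathcal M_\varepsilon(x^k)$ that minimizes
$$V_i:=F(T^{(i)}(x^k))+\tfrac\sigma2\|T^{(i)}(x^k)-x^k\|^2 .$$

The *rate* of a sequence with limit $x^\infty$ is $\limsup_k\|x^k-x^\infty\|^{1/k}$. Convergence is *linear* if the rate is less than one, and *sublinear* otherwise. The additional hypotheses of [3] are as follows.

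**Assumption 2** *For each $i$ with $\Omega^{(i)}\cap\mathcal D^{(i)}\ne\emptyset$:*

*(A) For every $\zeta$ there are $C,\epsilon>0$ such that $\operatorname{dist}(x,\Omega^{(i)})\le C\|x-T^{(i)}(x)\|$ whenever $x\in\mathcal D^{(i)}$, $F(x)\le\zeta$ and $\|x-T^{(i)}(x)\|\le\epsilon$.*

*(B) Points of $\Omega^{(i)}\cap\mathcal D^{(i)}$ with different values of $F$ are a uniformly positive distance apart.*

*(C) Near each point of $\Omega^{(i)}\cap\mathcal D^{(i)}$, a bound $\operatorname{dist}(x,\Omega^{(i)}\cap\mathcal D^{(i)})\le C\operatorname{dist}(x,\Omega^{(i)})$ holds for $x\in\mathcal D^{(i)}$.*

Parts (B) and (C) hold automatically when every $\Omega^{(i)}$ is finite. Under Assumption 1, every sDCA sequence is bounded, its steps tend to zero, and its accumulation points are weak d-stationary. It converges if one of its accumulation points is isolated [3, Theorem 4.1]. If Assumption 2 also holds, both algorithms converge linearly [3, Theorems 4.2 and 5.3].

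Assumption 2 descends from the work of Luo and Tseng [4]. Other sufficient conditions use the KL inequality [5, 6]. For a single quadratic piece, the standard DCA schemes converge linearly on polyhedra [7, 8], but convergence can be sublinear on a ball [9]. Recent algorithms for d-stationarity appear in [10, 11], and sufficient conditions for avoiding saddle points from random starts appear in [12, 13]. We know of no earlier undecidability result for the convergence of DCA.

Undecidability is classical for freely designed piecewise affine maps [14, 15]. We borrow from [15] the idea of restarting a counter machine with a growing time budget. The new difficulty is that a DCA step cannot be designed freely. It decreases $F$, and the same functions $g_i$ determine both the step and the switching rule. Descent dynamics can be very rigid: a recent preprint proves that trajectories of analytic gradient flows do not oscillate [16], and Section 6 shows a similar rigidity for sDCA on polyhedra.

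## 3 Preliminaries and Two Technical Lemmas

Inputs to decision problems have rational coefficients. We use three classical facts.

**(F1)** A two-counter machine has instructions of the forms "increment and jump", "if zero jump, otherwise decrement and jump", and "halt". It is undecidable whether a given machine halts when started with zero counters [17].

**(F2)** There are vectors $W_1,\dots,W_r\in\mathbb Z^d$ with the following property. Starting from $n\in\mathbb N^d$, repeatedly add the first $W_i$ for which $n+W_i\ge0$, and stop if there is none. Then it is undecidable, given $n$, whether the process stops [18].

**(F3)** The first-order theory of the real numbers is decidable [19].

We also use [3, Lemma 3.3]. For $x,y\in X$ and $x^+=T^{(i)}(x)$, it gives
$$F_i(x^+)\le F_i(y)+\tfrac L2\|x-y\|^2,\qquad F_i(x^+)\le F_i(x)-\sigma\|x^+-x\|^2. \tag{2}$$
The first lemma is a local form of the argument in [3].

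**Lemma 3.1** *Let an sDCA sequence converge to $x^\infty$. Suppose that every $T^{(i)}$ fixing $x^\infty$ satisfies $\|x-x^\infty\|\le C\|x-T^{(i)}(x)\|$ near $x^\infty$. Then the convergence is linear.*

*Proof* For large $k$, continuity shows that $i_k\in\mathcal M(x^\infty)$ and that $T^{(i_k)}$ fixes $x^\infty$. By (2),
$$F(x^{k+1})-F(x^\infty)\le\tfrac{LC^2}2\|x^{k+1}-x^k\|^2\le\tfrac{LC^2}{2\sigma}\big(F(x^k)-F(x^{k+1})\big).$$
Hence the gaps in value, and then the steps, decay geometrically. □

A random starting point will encode an arbitrary configuration with noninteger counters. We need a model of computation that tolerates this.

A *program* has instructions $1,\dots,N$ and four real counters $n=(n_1,\dots,n_4)$. Each instruction $q$ has one or two *branches* $(q',\Delta)$ with $q'\ne q$. Following a branch adds $\Delta$ to $n$ and passes to $q'$. There are two kinds of instruction.

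- An *addition* has one branch, with $\Delta=\pm e_j$.
- A *test of counter $j$* has a *high* branch with $\Delta=0$, allowed when $n_j\ge-1$, and a *low* branch with $\Delta=-e_j$, allowed when $n_j\le1$.

A *run* is an infinite sequence of allowed branches. Tests are thus unreliable on $[-1,1]$.

**Lemma 3.2** *From a two-counter machine $\mathsf M$ one can compute a program whose instruction 1 adds one to $n_3$ and passes to instruction 2, and which has the following properties.*

*(i) If $\mathsf M$ halts, then $n_1\to-\infty$ in every run, from any instruction and any $n\in\mathbb R^4$.*

*(ii) If $\mathsf M$ does not halt, then all counters stay at least $-6$ in every run that starts at instruction 1 or 2 with positive counters.*

*Proof* Follow each low branch by an addition that undoes its side effect. The program repeats the following round.

1. Add 1 to $n_3$.
2. For $j=1,2$: while $n_j$ tests high, subtract 1; then, while it tests low, add 1; then subtract 4.
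3. While $n_4$ tests high, move one unit from $n_4$ to $n_3$.
4. Put $\mathsf M$ in its initial state. While $n_3$ tests high, move one unit from $n_3$ to $n_4$ and simulate one instruction of $\mathsf M$ on $n_1,n_2$, in units of 7. If $\mathsf M$ halts, enter a two-instruction loop that decreases $n_1$ forever.

Every while loop terminates, whatever the counter values. The two loops of step 2 leave $n_j\in[-1,2]$, so that step ends with $n_j\in[-5,-2]$. A counter value $v$ of $\mathsf M$ is then represented in $[-5,-2]+7v$. It must test low if $v=0$ and high if $v\ge1$. The simulation in every complete round is therefore faithful.

Each round increases $n_3+n_4$ by one, and step 3 ends with $n_4\le1$. Thus the number of instructions available to step 4 tends to infinity, which proves (i). In case (ii), the final loop is never entered. No counter then falls below $-5$, except by one unit immediately after a low branch. □

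## 4 Undecidability for sDCA on the Euclidean Ball

### 4.1 Construction of the Instances

Write points of $\mathbb R^8$ as $x=(z,s,p,x_0,x_1,\dots,x_4)$. Let $X$ be the unit ball, let $\mathbb S$ be its boundary, and call $x^\star=(1,0,\dots,0)$ the *pole*. Set
$$H(x)=\tfrac12\|x\|^2+5p^2 .$$
The ratio $p/x_0$ will store the current instruction, and the ratios $x_j/x_0$ will store the counters. The coordinate $s$ supplies slow convergence, as in the degenerate case of the trust-region subproblem.

A *plain piece* has the form
$$g(x)=H(x)+\tfrac{\mu-1}2(\|x\|^2-1)+az+\tfrac b2s^2-\tfrac12S(x),\qquad S(x)=c_pp^2+\sum_{j=0}^4c_jx_j^2 .$$
The constants $0<b\le a$ are common to all pieces, while $\mu$ and $S$ depend on the piece. The optimality conditions of the subproblem are
$$\nu z^+=\mu z+a,\quad \nu s^+=(\mu+b)s,\quad(\nu+10)p^+=(\mu+10-c_p)p,\quad\nu x_j^+=(\mu-c_j)x_j, \tag{3}$$
where $\nu\ge1$, and $\nu=1$ if $x^+\notin\mathbb S$. A *tilted piece* is a plain piece plus $a$ times one of the coordinates $p,x_0,\dots,x_4$. Tilting adds $a$ to the corresponding right-hand side in (3).

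The construction rests on one observation. On $\mathbb S$, plain pieces are compared through $S$ alone, whereas the step also depends on $\mu$. When $c_0=1$, $c_p=2$ and $\nu=\mu$, the step multiplies $p/x_0$ by
$$\kappa(\mu)=\frac{\mu(\mu+8)}{(\mu-1)(\mu+10)} .$$
Since $\kappa(5)=13/12$ and $\kappa(20)=56/57$, every factor in $[1/1.01,\,1.01]$ is available for some $\mu\in[5,20]$.

Fix a rational $\rho\in(0,1/2)$ and the program of Lemma 3.2. Put $\bar l=10N+10$ and choose a rational $\beta>1$ with $\beta^{\bar l}\le1.01$. For $l\in\{0,\dots,\bar l\}$, let $q(l)$ be an element of $\{1,\dots,N\}$ nearest to $l/10$.

*Running pieces.* There is one for each $l$ and each branch $(q',\Delta)$ of $q=q(l)$. Choose a rational $\mu\in[5,20]$ with
$$|\log_\beta\kappa(\mu)-(10q'-l)|<\tfrac12, \tag{4}$$
and set
$$c_p=2+\tau\beta^{-l},\qquad c_0=1+\tau\beta^l,\qquad \mu-c_j=2^{-\Delta_j}\theta^{j(q'-q)}(\mu-c_0)\quad(1\le j\le4). \tag{5}$$
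For a low branch, define $c_0$ instead by the linear equation $c_0=1+\tau\beta^l+\delta^2(\mu-c_0)$.

*The exit piece.* It has $\mu=20$ and
$$S_e(x)=18x_0^2-p^2-\sum_{j=1}^4K_jx_j^2 .$$

The remaining rational constants are chosen in the following order.

1. Small $\tau,a,\eta\in(0,0.01]$, with $a\le\rho$.
2. Large integers $200\le K_4<K_3<K_2$, and then a large integer $K_1>K_2$.
3. A small $\delta>0$, with $4^7\delta^2(K_1+20)\le1$.
4. A number $\theta>1$ close to one, with $\theta^{4N}\le1.001$.

The proofs below specify how small or large these must be. Each requirement is a first-order condition on the constants, so a suitable tuple can be found by enumeration and (F3). Every running piece satisfies
$$1\le c_0\le1.1,\qquad2\le c_p\le2.1,\qquad|c_j|\le20,\qquad\mu-c_j\ge1.9 . \tag{6}$$

We use three instances, all of which satisfy Assumption 1 with $\sigma=1$.

- $P_1$ has $b=a/2$. Its pieces are the running pieces, the exit piece, and the exit piece tilted by $ax_1$.
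- $P_2$ is the same with $b=a$.
- $P_3$ has $b=a$. Its pieces are the running pieces, the exit piece and all their tilted versions, with the tilted ones listed first.

### 4.2 Analysis of the Iteration

Lemmas 4.1–4.3 concern $P_1$ and $P_2$.

**Lemma 4.1** *A step of sDCA preserves the sign of each nonzero coordinate other than $z$, and it maps $\mathbb S$ into $\mathbb S$ with $\nu>1$. A sequence with $s\ne0$ reaches $\mathbb S$ after finitely many steps.*

*Proof* The tilted piece is active only where $x_1\ge0$, so the signs are preserved by (3). Solve (3) with $\nu=1$ at a point of $\mathbb S$. By (6) and the definition of $S_e$, every coordinate is multiplied by at least $12.9/11$ before the constant terms are added, and a tilt only increases $|x_1^+|$. The result has norm at least $12.9/11-a>1$, so $\nu>1$. Finally, each step that ends in the open ball multiplies $s$ by at least 5. □

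When $p,x_0,\dots,x_4$ are nonzero, define $\ell(x)$ and $n(x,q)\in\mathbb R^4$ by
$$|p/x_0|=\beta^{\ell(x)},\qquad|x_j/x_0|=\delta\,\theta^{jq}\,2^{-n_j(x,q)} .$$
For a running piece we have
$$S-S_e=(c_p+1)p^2+\sum_{j=1}^4(K_j+c_j)x_j^2-(18-c_0)x_0^2 . \tag{7}$$

**Lemma 4.2** *Let $x\in\mathbb S$ have $p,x_0,\dots,x_4\ne0$. Suppose that the running piece of a branch $(q',\Delta)$ of $q=q(l)$ is active at $x$, and let $x^+$ be the result of its step. Then:*

*(i) $p^2\le6x_0^2$ and $\sum_{j\ge1}x_j^2\le17x_0^2/(K_4-20)\le0.1x_0^2$.*

*(ii) $\ell(x)>l-1$ unless $l=0$, and $\ell(x)<l+1$ unless $l=\bar l$.*

*(iii) The branch is allowed at $n(x,q)$, and $n(x^+,q')=n(x,q)+\Delta$.*

*(iv) If $|x_0|\le\eta$, then $|\ell(x^+)-\ell(x)-(10q'-l)|<1$.*

*Proof* (i) This follows from $S\le S_e$, (6) and (7).

(ii) Put $\bar S_l=(1+\tau\beta^l)x_0^2+(2+\tau\beta^{-l})p^2$. Then
$$\bar S_{l+1}-\bar S_l=\tau\beta^l(\beta-1)\big(1-\beta^{2\ell(x)-2l-1}\big)x_0^2 .$$
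With $\gamma=\tau(\beta-1)^2/\beta$, this difference is at least $\gamma x_0^2$ when $\ell(x)\le l$, and at most $-\gamma x_0^2$ when $\ell(x)\ge l+1$. By (i), every running piece has $S$ within $20(\delta^2+17/(K_4-20))x_0^2$ of its $\bar S_l$. For large $K_4$ and small $\delta$, this error is less than $\gamma x_0^2/2$. If (ii) failed, a piece with a neighboring value of $l$ would therefore have smaller $S$.

(iii) The update follows from (3) and (5). Suppose that $q$ tests counter $j$, and put $Y=\sum_{h=0}^4x_h^2\in[x_0^2,1.1x_0^2]$. The two pieces with index $l$ satisfy
$$S_{\rm low}-S_{\rm high}=(\mu-c_0)(\delta^2Y-x_j^2)+E,$$
where $\mu,c_0$ belong to the low piece and $E=0$ when $\theta=1$. For $\theta$ close to one, (i) gives $|E|\le\delta^2x_0^2$. Note that $\mu-c_0\ge3.9$. If the low piece is active, then $x_j^2\ge0.7\delta^2x_0^2$, so $n_j<1$. If the high piece is active, then $x_j^2\le1.4\delta^2x_0^2$, so $n_j>-1$.

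(iv) By (i) and (3), $\nu x^+=\mu x+O(a+|x_0|)$ with an absolute constant. Both points lie on $\mathbb S$, so $\nu=\mu+O(a+\eta)$. The ratio $p/x_0$ is multiplied by
$$\frac{\mu+10-c_p}{\mu-c_0}\cdot\frac{\nu}{\nu+10}=\kappa(\mu)+O(\tau+a+\eta+\delta^2).$$
The assertion follows from (4) when these constants are small. □

**Lemma 4.3** *Let $x\in\mathbb S$ have $p,x_0,\dots,x_4\ne0$.*

*(i) Suppose that $x_1<0$, that $\ell(x)\le\bar l$, and that for some $q$ all entries of $n(x,q)$ are at least $-6$. Then only running pieces are active at $x$.*

*(ii) If sDCA selects the exit piece or its tilted version at $x$, then the sequence converges to a strict local minimizer of (1) with rate at most $\rho$.*

*Proof* (i) The choice of $\delta$ gives $(K_j+20)x_j^2\le x_0^2$. Hence (7) is at most $(3.1\cdot1.01^2+4-16.9)x_0^2<0$. The tilted piece is inactive because $x_1<0$.

(ii) The selected piece $g_e$ is the tilted one if $x_1>0$ and the plain one if $x_1<0$. Its step multiplies $|p/x_0|$ by at least $31/22$, and it increases every $|x_j/x_0|$ with $j\ge1$, as well as $|x_1|/x_0^2$. By (7), the quantity $(g_e-g)/x_0^2$ strictly increases for every running piece $g$. Thus $g_e$ is the only active piece from then on. Let $T$ be its step map.

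From (3), $\nu\le(20+K_1)|x_1|+B$ with $B$ independent of $K_1$. Therefore
$$\frac1{|x_1^+|}\le1+\frac{B}{20+K_1}\cdot\frac1{|x_1|}.$$
For large $K_1$, the sequence enters the convex cap $C=\{y\in X:\pm y_1\ge1/2\}$, where the sign is that of $x_1$.

As $K_1\to\infty$, the map $y\mapsto\nabla g_e(y)/K_1$ converges in $C^1$ to the projection onto the $x_1$-axis. Divide (3) by $K_1$ and apply the implicit function theorem to $\nu/K_1$. It follows that $T$ converges in $C^1(C)$ to a constant, namely the unit vector of $C$ on that axis. For large $K_1$, then, $T$ is a $\rho$-contraction of $C$ into $\{y\in X:\pm y_1>1/2\}$. The sequence converges to its unique fixed point $\bar x$ with rate at most $\rho$.

By (2), every minimizer of $H-g_e$ on $C$ is fixed by $T$, so $\bar x$ is the only one. The ratio $x_0/x_1$ tends to zero, so $\bar x_0=0$. By (7), only $g_e$ is active near $\bar x$. Hence $\bar x$ is a strict local minimizer of $F$. □

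**Lemma 4.4** *In all three instances every $\Omega^{(i)}$ is finite. Near each $\bar x\in\Omega^{(i)}$ there is a bound $\|x-\bar x\|\le C\|x-T^{(i)}(x)\|$, except when $b=a$ and $\bar x=x^\star$. In particular, $P_1$ satisfies Assumption 2.*

*Proof* There is exactly one fixed point with $\nu=1$. It lies in the open ball, and near it $T^{(i)}$ is affine with all eigenvalues greater than one. At any other fixed point $x$ we have $\nu>1$, so $T^{(i)}$ is smooth nearby. With $\lambda=\nu-\mu$, (3) becomes
$$(D+\lambda I)x=f,\qquad\|x\|=1,\qquad D=\operatorname{diag}(0,-b,c_p,c_0,\dots,c_4).$$
The vector $f$ has the entry $a$ in position $z$ and in the tilted position, if there is one, and zeros elsewhere. If the Jacobian of $T^{(i)}$ at $x$ fixes a vector $v$, differentiation gives
$$\langle v,x\rangle=0,\qquad(D+\lambda I)v=tx\quad\text{for some }t. \tag{8}$$
For the local bound it suffices to show that $v=0$.

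For $\theta$ close to one, the entries of $D$ are distinct. This is the purpose of $\theta$. Moreover, the last six entries have modulus at least $0.9$, and any two of them differ by less than $a$ or by more than $1/2$. For the exit piece this is clear. For a running piece, the counters with $\Delta_j=0$ have distinct $c_j\ne c_0$ close to $c_0$, and the remaining counter, if any, has $|c_j|\ge2.7$.

Suppose first that $D+\lambda I$ vanishes in a position where $x$ is nonzero. There are finitely many such points $x$. In (8) we get $t=0$, so $v$ is supported in that position, and $\langle v,x\rangle=0$ gives $v=0$.

Otherwise $x$ has the same support as $f$, and
$$\psi(\lambda):=\sum_{f_j\ne0}\frac{a^2}{(D_{jj}+\lambda)^2}=1 .$$
For a plain piece the roots are $\pm a$. For a piece tilted in a position with entry $d$, sign changes give two roots with $a<|\lambda|<2a$ and two with $a<|\lambda+d|<2a$. The equation is quartic, so these are all the roots and they are simple. In each case $D+\lambda I$ is invertible, unless $\lambda=a=b$ and $x=x^\star$. Then (8) gives $0=\langle v,x\rangle=-t\psi'(\lambda)/2$, so $t=0$ and $v=0$.

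For $P_1$, these local bounds and the compactness of $X$ give Assumption 2(A). Finiteness gives (B) and (C). □

### 4.3 The Main Theorem

**Theorem 4.1** *From a two-counter machine $\mathsf M$ and a rational $\rho\in(0,1/2)$ one can compute instances $P_1,P_2,P_3$ of (1) and a nonempty open ball $U\subset X$ with rational center, whose points have no zero coordinate. The instances have diagonal quadratic data on the unit ball of $\mathbb R^8$ and satisfy Assumption 1, and $P_1$ satisfies Assumption 2. They have the following properties.*

*(i) If $\mathsf M$ halts, then on $P_1$ and $P_2$ every sDCA sequence whose starting point has no zero coordinate converges to a strict local minimizer with rate at most $\rho$.*

*(ii) If $\mathsf M$ halts, then on $P_3$ sDCA with the smallest-index rule converges linearly from every starting point.*

*(iii) If $\mathsf M$ does not halt, then on all three instances every sDCA sequence starting in $U$ converges to $x^\star$, which is weak d-stationary but not d-stationary. The rate is at least $1-\rho$ on $P_1$, and equals one on $P_2$ and $P_3$.*

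*Proof* Consider consecutive steps by running pieces on $\mathbb S$, with $p,x_0,\dots,x_4\ne0$ and $|x_0|\le\eta$. By Lemma 4.2(ii) and (iv):

- If $\ell(x)<0$, then $l=0$ and $\ell(x)+9<\ell(x^+)<\bar l$.
- If $\ell(x)>\bar l$, then $l=\bar l$ and $0<\ell(x^+)<\ell(x)-9$.
- If $0\le\ell(x)\le\bar l$, then $|\ell(x^+)-10q'|<2$, so the next running piece belongs to instruction $q'$.

Thus $\ell$ enters $[0,\bar l]$ after finitely many such steps and stays there. From then on, by Lemma 4.2(iii), the pairs $(q,n(x,q))$ follow a run of the program.

(i) By Lemma 4.1, the sequence reaches $\mathbb S$ and stays there. Suppose that it then uses only running pieces. Each step multiplies $|x_0/s|$ by $(\mu-c_0)/(\mu+b)\le19/20$, so $x_0\to0$. A tail of the sequence therefore encodes a run. Lemma 3.2(i) gives $|x_1/x_0|\to\infty$, which contradicts Lemma 4.2(i). Hence an exit piece is selected on $\mathbb S$, and Lemma 4.3(ii) applies.

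(ii) There are finitely many weak d-stationary points, so the sequence converges. If its limit is not $x^\star$, Lemmas 3.1 and 4.4 give linear convergence.

Suppose that the limit is $x^\star$. No tilted piece fixes $x^\star$, so eventually none is selected. Under the smallest-index rule, this forces $p,x_0,\dots,x_4<0$. Every plain piece maps a neighborhood of $x^\star$ into $\mathbb S$. The tail is thus an sDCA sequence for $P_2$ on $\mathbb S$ with $x_0\to0$. As in (i), it selects the exit piece, and then its limit has $|x_1|>1/2$. This is a contradiction.

(iii) For $q=1,2$, let $Z_q$ be the set of $x\in\mathbb S$ with
$$z>0,\qquad p,x_0,\dots,x_4<0,\qquad|x_0|<\eta|s|,\qquad|\ell(x)-10q|<2,\qquad n(x,q)>0 .$$
These sets are nonempty and relatively open in $\mathbb S$. No tilted piece is active where $p,x_0,\dots,x_4<0$, so $P_2$ and $P_3$ behave identically there.

By Lemmas 4.2 and 4.3(i), every active piece maps a point of $Z_1$ into $Z_2$, with $\nu>1$. At nearby points of $X$ no additional piece is active. By continuity, there is an open ball $U\subset X$, with $z>0$, $s\ne0$ and $p,x_0,\dots,x_4<0$, that every active piece maps into $Z_2$. This is a first-order condition, so such a $U$ can be computed, whether or not $\mathsf M$ halts.

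Now suppose that $\mathsf M$ does not halt, and start in $Z_2$. By induction, Lemmas 3.2(ii) and 4.3(i) show that only running pieces are ever active and that the sequence encodes a run. Hence $x_0\to0$, and $p,x_1,\dots,x_4\to0$ by Lemma 4.2(i). The coordinate $z$ stays positive, and each step multiplies $s/z$ by
$$\frac{\mu+b}{\mu+a/z}\le1 . \tag{9}$$
If $|s/z|$ had a positive limit, then $z$, and with it the factor (9), would stay bounded away from one. This is impossible, so $x^k\to x^\star$.

As $z\to1$, the lower limit of (9) is at least $1-(a-b)/5$. This gives the stated rates. Finally, all pieces are active at $x^\star$. The plain pieces fix $x^\star$ and the tilted ones do not, so $x^\star$ is weak d-stationary but not d-stationary. □

*Remark 4.1* On $P_1$ and $P_2$, almost every starting point generates a sequence without ties. Call a semialgebraic subset of $X$ *thin* if it has dimension at most 7 and meets $\mathbb S$ in dimension at most 6. The set of ties is thin, since no two pieces agree identically on $\mathbb S$. The fibers of $T^{(i)}$ are points over the open ball, and lie in lines over $\mathbb S$. A line meets $\mathbb S$ at most twice, and sDCA maps $\mathbb S$ into itself. Hence preimages of thin sets under a step are thin, and the claim follows. Statements about almost every starting point therefore also hold for the classical DCA with arbitrary subgradients of $G$.

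**Corollary 4.1** *Consider instances of (1) that satisfy Assumption 1 and have diagonal quadratic data on the unit ball of $\mathbb R^8$, with $m$ arbitrary. No algorithm can decide*

*(a) whether sDCA converges linearly from almost every starting point;*

*(b) whether sDCA with the smallest-index rule converges linearly from every starting point.*

*Even if Assumption 2 is promised to hold, no algorithm can*

*(c) decide whether sDCA converges to a d-stationary point from almost every starting point;*

*(d) approximate the essential supremum of the rate over starting points within a fixed error smaller than $1/2$;*

*(e) approximate within $1/5$ the limit of sDCA with the smallest-index rule from a given rational point.*

*Proof* Each such algorithm would decide the problem in (F1). Use $P_2$ for (a), $P_3$ for (b), and $P_1$ for the rest. In (d), take $\rho$ small. In (e), start at the center of $U$. The limit has $|x_1|>1/2$ if $\mathsf M$ halts, and $x_1=0$ otherwise. □

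The iterates themselves are computable. So (e) shows that the constants in the estimate $\|x^k-x^\infty\|\le C\lambda^k$, $\lambda<1$, which exist by [3, Theorem 4.2], cannot be computed from the instance and the starting point. By (F3), no effectively given first-order condition on the data is equivalent to the property in (a), (b) or (c).

## 5 Undecidability for $\varepsilon$-DCA on a Box

Algorithm 2 selects a piece by the outcome of its step. This lets it carry out the process in (F2) without a curved constraint.

**Theorem 5.1** *There is one instance of (1), with $X$ a box, $H=\frac12\|\cdot\|^2$ and diagonal quadratic forms $g_i$, that satisfies Assumptions 1 and 2 and has the following property. For every rational $\varepsilon>0$ and every valid modulus $\sigma$, it is undecidable whether Algorithm 2 converges to a local minimizer from a given rational starting point.*

*Proof* Take $W_1,\dots,W_r$ from (F2), and put $W_{r+1}=0$ and $W_{i0}=0$. Choose an integer $\Gamma$ with $\Gamma^2>16(d+1)$, and set
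$$R=\Gamma^{r+1},\qquad\alpha_i=\alpha\Gamma^i,\qquad\lambda_{ij}=\alpha_iR^{-W_{ij}},$$
where the rational $\alpha>0$ is so small that all $\lambda_{ij}\le1/2$. Let $\omega_i=\alpha_i$ for $i\le r$, and $\omega_{r+1}=2$. For $x=(\xi_0,\dots,\xi_d,w,t)\in X=[-1,1]^{d+3}$, define
$$g_i(x)=\tfrac12\Big(\sum_{j=0}^d\lambda_{ij}\xi_j^2+\omega_iw^2+\alpha^2t^2\Big),\qquad1\le i\le r+1 .$$

Each $T^{(i)}$ multiplies the coordinates by these coefficients and truncates to $[-1,1]$. Its fixed points are the origin and, for $i=r+1$, the points $(0,\pm1,0)$. Coordinatewise estimates give $\operatorname{dist}(x,\Omega^{(i)})\le2\|x-T^{(i)}(x)\|$, so Assumption 2 holds.

The coordinate $t$ serves only to force $\sigma\le\alpha^2$. It contributes equally to all $V_i$, and we omit it. Then
$$\tfrac14\|\xi\|^2-\tfrac12w^2\le F(\xi,w)\le\tfrac12\|\xi\|^2-\tfrac12w^2 . \tag{10}$$

Say that $\xi$ *encodes* $n\in\mathbb Z^d$ if $1<R^{n_j}|\xi_j/\xi_0|<2$ for $1\le j\le d$. Write $T^{(h)}(\xi,w)=(\xi^{(h)},w_h)$. If $\xi$ encodes $n$, then $\xi^{(h)}$ encodes $n+W_h$.

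Let $\xi$ encode $n\ge0$, let $i$ be the first index with $n+W_i\ge0$, and put $u=\alpha_i^2\xi_0^2$. Then $\|\xi^{(i)}\|^2\le(1+4d)u$ and $\sigma\|\xi^{(i)}-\xi\|^2\le(1+4d)u$. For $h\ne i$ we have $\|\xi^{(h)}\|^2\ge\Gamma^2u$. For $h>i$ this comes from the coordinate $\xi_0$, and for $h<i$ it comes from a negative entry of $n+W_h$. Since $|w_i-w|\le|w|$, (10) yields
$$V_h-V_i>3u+\tfrac12\big(w_i^2-w_h^2-\sigma w^2\big)\qquad(h\ne i).$$
The right-hand side is positive in two cases. If $|w|\le\alpha|\xi_0|$, the bracket is at least $-5u$. If $i=r+1$, then $|w_i|\ge|w|$ and $|w_h|\le|w|/2$, so the bracket is nonnegative.

Given $n$, choose a rational starting point that encodes it, with $0<|w|<\alpha|\xi_0|$ and $\|x^0\|^2<\varepsilon$. While $i\le r$, all coordinates shrink, $w/\xi_0$ is unchanged, and all pieces are $\varepsilon$-active. The piece $r+1$ is always $\varepsilon$-active, since $G-g_{r+1}\le\|\xi\|^2/4$. So Algorithm 2 selects $i$ at every step.

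If the process in (F2) never stops, the iterates tend to the origin, which by (10) is not a local minimizer. If it stops, the piece $r+1$ is selected forever, and the iterates tend to a global minimizer $(0,\pm1,0)$. □

## 6 Discussion on the Role of Curvature

In Section 4, the term $\frac{\mu-1}2(\|x\|^2-1)$ changes the steps along the sphere without changing the objective there. We now show that, for quadratic data, nothing on a polyhedron can replace it. The proof repeatedly rescales the error, as in the analysis of the power method, and reapplies the argument of [3, 4]. Eventual linear recurrences are known for ISTA under strict complementarity [20]. No such condition is needed here.

An *exponential sum* is a finite sum $\sum_j\rho_j^ku_j$ with distinct positive bases $\rho_j$. A nonzero scalar exponential sum is asymptotic to its leading term.

**Theorem 6.1** *Let Assumption 1 hold. Suppose that $X$ is a polyhedron, that $H$ is a strongly convex quadratic plus a polyhedral convex function, and that every $g_i$ is quadratic. Then every sDCA sequence satisfies, for all large $k$,*
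$$x^k=x^\infty+\sum_{j=1}^r\rho_j^ku_j,\qquad1>\rho_1>\dots>\rho_r>0, \tag{11}$$
*for some $r\ge0$. For rational data, a rational starting point and the smallest-index rule, this representation can be computed. In particular, the limit and the rate are computable, and d-stationarity of the limit is decidable.*

*Proof* Write $H+\iota_X=Q+\varphi$, where $Q$ is quadratic with Hessian $A\succ0$ and $\varphi$ is polyhedral. Let $B_i\succ0$ be the Hessian of $g_i$. Choose finitely many affine functions such that $\varphi$ is affine or $+\infty$ on each *cell*, meaning a set on which their signs are constant. For a cell $c\subseteq X$, let $h_c$ be $Q$ plus an affine function, chosen to agree with $H$ on $\bar c$. Let $\Pi_c$ be the orthogonal projector onto the direction space $L_c$ of $c$.

Let $c_k$ be the cell of $x^k$. Discarding initial terms, assume that every pair $(c,i)=(c_{k+1},i_k)$ that occurs does so infinitely often. For this pair,
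$$\Pi_c\big[\nabla h_c(x^{k+1})-\nabla g_i(x^k)\big]=0 . \tag{12}$$

*Step 1: linear convergence.* Let $F^*=\lim F(x^k)$. By (12), the gradient of $h_c-g_i$ along $\operatorname{aff}c$ at $x^{k+1}$ is $O(\|x^{k+1}-x^k\|)$. Passing to an accumulation point and using (2), we see that this quadratic has a critical point with value $F^*$. A quadratic differs from its critical value by at most a constant times the squared norm of its gradient. Hence $F(x^{k+1})-F^*\le C\|x^{k+1}-x^k\|^2$, and linear convergence follows as in Lemma 3.1.

*Step 2: equations for the remainder.* Suppose that
$$x^k=y^k+e^k,\qquad y^k=\sum_{j=0}^r\rho_j^ku_j,\qquad\lambda:=\limsup_k\|e^k\|^{1/k}<\rho_r,$$
with $1=\rho_0>\dots>\rho_r>0$. Step 1 provides this for $r=0$. All statements below are for large $k$.

Along $y^k$, each affine function defining the cells either vanishes identically or has constant sign and dominates $\|e^{k-1}\|+\|e^k\|$. Therefore $y^k$ lies in the closure of every occurring cell, $e^k\in L_{c_k}$, and $y^{k+1}+e^k\in c_k$.

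For an occurring pair $(c,i)$, the vector $\Pi_c[\nabla h_c(y^{k+1})-\nabla g_i(y^k)]$ is an exponential sum with bases at least $\rho_r$. By (12) it is $o(\rho_r^k)$ along a subsequence, so it vanishes identically. Consequently, for $(c,i)=(c_{k+1},i_k)$,
$$\Pi_c(Ae^{k+1}-B_ie^k)=0 . \tag{13}$$

Put $i'=i_{k-1}$. The vector $\nabla g_i(x^k)-\nabla Q(x^{k+1})$ belongs to $\partial\varphi(x^{k+1})$, and hence to $\partial\varphi(y^{k+1})$, because $y^{k+1}\in\bar c$. Apply the subgradient inequality at $y^{k+1}+e^k$, and use the identity just proved for the pair $(c_k,i')$. This gives
$$\langle B_ie^k-Ae^{k+1},e^k\rangle\le\langle\nabla g_{i'}(y^k)-\nabla g_i(y^k),e^k\rangle .$$
Combining it with $g_i(x^k)\ge g_{i'}(x^k)$, we obtain
$$g_{i'}(y^k)-g_i(y^k)+\tfrac12\langle(B_i+B_{i'})e^k,e^k\rangle\le\langle Ae^{k+1},e^k\rangle . \tag{14}$$

The sequences $g_h(y^k)$, $1\le h\le m$, are exponential sums with bases at least $\rho_r^2$. They are totally ordered by eventual size. The terms of (14) that involve $e$ are $o(\rho_r^{2k})$, so the selected index never moves down in this order. It follows that $g_{i'}(y^k)=g_i(y^k)$ eventually. Then (14) gives $\|e^{k+1}\|\ge\gamma\|e^k\|$ for some $\gamma>0$. Thus either $e^k=0$ eventually, which is (11), or $\lambda>0$.

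*Step 3: the next term.* Suppose that $\lambda>0$, and put
$$\xi^k=\lambda^{-k}e^k,\qquad d^k=\xi^{k+1}-\xi^k,\qquad E_k=\langle(\lambda A-B_{i_{k-1}})\xi^k,\xi^k\rangle .$$
By (13), $\langle B_i\xi^k,\xi^{k+1}\rangle=\lambda\langle A\xi^{k+1},\xi^{k+1}\rangle$. Expanding with this identity and (14) gives
$$\langle(\lambda A+B_i)d^k,d^k\rangle\le E_k-E_{k+1}.$$
Equation (13) also gives $\Pi_c(\lambda A-B_i)\xi^{k+1}=-\Pi_cB_id^k$, with $\xi^{k+1}\in L_c$. As in Step 1,
$$|E_{k+1}|\le C\|d^k\|^2\le C'(E_k-E_{k+1}).$$

If some $E_k$ were negative, $|E_k|$ would grow geometrically, contrary to $\limsup\|\xi^k\|^{1/k}=1$. So $E_k\ge0$, and both $E_k$ and $d^k$ decay geometrically. Hence $\xi^k$ converges linearly to a vector $u$, which is nonzero by the definition of $\lambda$. We may add $\lambda^ku$ to $y^k$ and return to Step 2.

Moreover, $u\in L_c$ and $\Pi_c(\lambda A-B_i)u=0$. Thus $\lambda$ lies in a fixed finite set of generalized eigenvalues. The bases strictly decrease, so the process ends with (11).

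*Step 4: computation.* For rational input the iterates are rational, and so the $\rho_j$, $u_j$ and $x^\infty$ are algebraic. Enumerate all algebraic candidates for (11), together with a starting index $K$. Accept a candidate if it equals $x^K$ at $k=K$ and obeys the iteration for all $k\ge K$. This can be decided, because the iteration is described by finitely many polynomial sign conditions, and the sign of an exponential sum is constant from a computable index on. Some candidate is accepted, and any accepted candidate is correct. □

## 7 Conclusions

For DC programs with a finite max structure, linear convergence of DCA from almost every starting point is undecidable, already for quadratic data on a Euclidean ball. Almost sure d-stationarity of the limit is undecidable even under the hypotheses of [3]. The obstruction lies in the algorithm, since each of our instances can be solved globally through $m$ trust-region subproblems. For quadratic data on polyhedra, the limit of sDCA with the smallest-index rule is computable, whereas that of $\varepsilon$-DCA is not.

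Our construction uses exact relations among the coefficients, so it makes no claim about perturbed data. We do not know whether Corollary 4.1 holds with two pieces, or whether part (b) remains true when linear convergence is required for all ways of breaking ties.
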